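# The Price of Learning Run Lengths Efficiently

Claude

*Autonomous unpublished manuscript*

**Abstract.** The run-length model of Koolen and de Rooij combines expert predictions using a fixed distribution on the time between switches. We determine what it costs to learn this distribution. With unlimited computation, the regret against the best run-length model on $n$ outcomes is of order $\sqrt n$. We show that the best hidden Markov model (HMM) of size $nW$ has regret $(\pi^2/6-1+o(1))\,n/\ln W$ whenever $1\ll\ln W\ll\sqrt n$. In particular, every HMM of polynomial size has regret $\Omega(n/\ln n)$. We then give a strategy outside the HMM framework with running time $n^{1+\delta}$ and regret $n/(\ln n)^{2-o(1)}$. Finally, we prove that no polynomial-time strategy improves the exponent $2$, even for two experts, unless noisy parities on $N$ bits can be detected in time $2^{N^{1-\Omega(1)}}$.

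## 1 Introduction

An adviser who is reliable this month may be useless the next. Anyone who combines several advisers therefore needs some idea of how long a good spell tends to last. This is rarely known in advance, so we would like to learn it while predicting. We ask how much computation that takes.

The setting is prediction with expert advice under logarithmic loss. Herbster and Warmuth's fixed share algorithm [11] treats the time between switches of the best expert as geometrically distributed. Its parameter is cheap to learn. Regret $\frac12\ln n+O(1)$ against the best value is achieved in time $O(n^2)$ by Volf and Willems [20], and in time $O(n\sqrt n)$ by Monteleoni and Jaakkola [15]; see also [7].

Koolen and de Rooij [13, 14] express such strategies as HMMs that generate sequences of experts, so that the running time of a strategy is the size of its HMM. They also introduce the *run-length model*, which replaces the geometric distribution by an arbitrary one, fixed beforehand. Their catalogue contains "universal", parameter-learning versions of elementwise mixtures, of fixed share and of overconfident experts. It has no such version of the run-length model.

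There is no statistical obstacle to filling this gap. The switch times form a renewal process, and Csiszár and Shields [6] showed that renewal processes can be coded with regret $\Theta(\sqrt n)$. Flajolet and Szpankowski [8] sharpened this to $(2+o(1))\sqrt{\kappa n}$, where
$$\kappa:=\pi^2/6-1 .$$
For renewals that are *observed*, efficient prediction at the optimal rate was asked for in [9] and obtained by Chen and Ma [4]. Switches between experts, however, are hidden. We show that this makes the regret of efficient strategies almost linear.

### Overview

Section 2 defines the problem. In Section 3 we determine the regret of the best HMM of a given size, including the leading constant. In Section 4 we give a fast strategy that beats every HMM of polynomial size. Both results are unconditional. In Section 5 we show that this strategy is optimal among all polynomial-time strategies, up to $o(1)$ in the exponent of the logarithm. That result assumes the hardness of learning parity with noise (LPN). Figure 1 collects the bounds. We know of no earlier bounds for either of its first two rows.

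| Strategies | Running time | Least regret | Source |
|---|---|---|---|
| HMM priors | $nW$ | $(\kappa+o(1))\,n/\ln W$ | Theorem 2 |
| all | polynomial | at most $n/(\ln n)^{2-o(1)}$; exponent $2$ optimal under LPN | Theorem 5, Corollary 9 |
| all | unlimited | $(2+o(1))\sqrt{\kappa n}$ | follows from [6, 8] |

*Figure 1. Regret against the best run-length model.*

## 2 Run-Length Priors

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x^n=x_1,\dots,x_n$. A distribution $\mu$ on the positive integers has mean $m(\mu)$ and tail $\mu(\ge\ell)$. The Kullback–Leibler divergence is $D(\cdot\|\cdot)$. The set $\Xi$ of experts has a fixed size $k\ge2$, on which implied constants may depend. The outcome space is finite and contains $0$ and $1$.

**Strategies.** In round $t$ each expert $\xi$ announces a distribution $P_\xi(\cdot\mid x^{t-1})$. The strategy, which knows the horizon $n$, then announces its own distribution, and $x_t$ is revealed. We write $Q(x^n)$ for the product of the probabilities that the strategy gave to the outcomes.

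**ES-priors.** An expert sequence prior (ES-prior) is a distribution $\pi$ on sequences of experts. It defines the strategy
$$P_\pi(x^n)=\sum_{\xi^n}\pi(\xi^n)\prod_{t=1}^nP_{\xi_t}(x_t\mid x^{t-1}).$$
For any two ES-priors,
$$\sup_{\text{experts},\,x^n}\frac{P_\pi(x^n)}{P_{\pi'}(x^n)}=\max_{\xi^n}\frac{\pi(\xi^n)}{\pi'(\xi^n)}.\tag{1}$$
Here and below, ratios with numerator zero are ignored. The inequality "$\le$" follows by comparing terms, as in [13]. For "$\ge$", let expert $\xi_t$ give $x_t$ probability one, and let the other experts give it probability zero.

**Run-length models.** The prior $\pi_\mu$ cuts time into *segments* whose lengths are independent with distribution $\mu$. The first segment gets a uniformly random expert. Each later segment gets a uniformly random expert different from the previous one. If the maximal constant runs of $\xi^n$ have lengths $\ell_1,\dots,\ell_r$, we call $(\ell_1,\dots,\ell_r)$ its *pattern*. Then
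$$\pi_\mu(\xi^n)=k^{-1}(k-1)^{1-r}\,\mu(\ell_1)\cdots\mu(\ell_{r-1})\,\mu(\ge\ell_r).\tag{2}$$

Koolen and de Rooij use the *reflexive* variant $\pi^\circ_\mu$, in which all segments get independent uniform experts. It equals $\pi_{\mu'}$, where $\mu'$ is the law of a sum of a geometric number of $\mu$-distributed lengths. We write $P_\mu$ and $P^\circ_\mu$ for the corresponding strategies.

**Definition 1.** The *regret* of a strategy $Q$ is
$$R_n(Q)=\sup_{\text{experts},\,x^n}\ \sup_\mu\ \ln\frac{P_\mu(x^n)}{Q(x^n)}.$$
The *reflexive regret* $R_n^\circ(Q)$ is defined in the same way with $P^\circ_\mu$.

We have $R^\circ_n\le R_n$. Our upper bounds are for $R_n$, and our lower bounds hold already for $R_n^\circ$. Only the exact constant in Theorem 2 is specific to $R_n$.

**HMMs.** We use the unfolded deterministic HMMs of [13, Section 3]. Such an HMM is a Markov chain with silent and productive states. Each productive state belongs to one round and names the expert for that round. The *size* of the HMM is the number of states and transitions used for the first $n$ rounds; the forward algorithm runs in time proportional to it. We allow the HMM to depend on $n$ in any way.

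## 3 Learning Run Lengths using HMMs

Flajolet and Szpankowski [8] analyse renewal processes through the functions
$$\beta(z)=\sum_{j\ge0}\frac{(jz/e)^j}{j!}\quad(0\le z<1)\qquad\text{and}\qquad\prod_{\ell\ge1}\beta(z^\ell).$$
The same functions govern the size of HMMs. For $0<\theta\le1$ and $s>0$, put
$$\kappa_\theta=\int_0^\infty\ln\beta(\theta e^{-u})\,du,\qquad Z_\theta(s)=\prod_{\ell\ge1}\beta(\theta e^{-s\ell}).$$
The classical tree function identity states that $\beta(Te^{1-T})=1/(1-T)$ for $0\le T<1$. Substituting $u=T-1-\ln T$ gives
$$\kappa_1=\int_0^1\Big(1-\frac1T\Big)\ln(1-T)\,dT=\kappa .$$
Thus $0<\kappa_\theta\le\kappa<1$, and $\kappa_\theta\to\kappa$ as $\theta\to1$. Since the integrand defining $\kappa_\theta$ is decreasing,
$$(\kappa_\theta-o(1))/s\ \le\ \ln Z_\theta(s)\ \le\ \kappa_\theta/s\qquad(s\to0).\tag{3}$$

**Theorem 2.** *Let $W\to\infty$ with $\ln W=o(\sqrt n)$. The least regret $R_n$ of an HMM of size at most $nW$ is*
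$$(\kappa+o(1))\,\frac n{\ln W}.$$
*Moreover, every such HMM has $R_n^\circ\ge(\kappa_{1-1/k}-o(1))\,n/\ln W$.*

### 3.1 A Lower Bound

We cut time into blocks. An HMM passes information from one block to the next only through its state, and this saves it at most about $\ln W$ per block. Such an argument is familiar from Ziv and Lempel's analysis of finite-state coders [21]. We combine it with Shtarkov's normalised maximum likelihood [19].

For a pattern $c=(\ell_1,\dots,\ell_r)$, let $\hat\mu_c$ be the empirical distribution of its entries, and put $v(c)=\theta^r\prod_i\hat\mu_c(\ell_i)$. Let $S_B$ be the sum of $v(c)$ over all patterns of total length $B$.

**Lemma 3.** *As $s\to0$, there is an integer $1\le B\le4/s^2$ with $\ln S_B\ge sB+(\kappa_\theta-o(1))/s$.*

*Proof.* Consider the patterns in which each length $\ell$ occurs $r_\ell$ times, and let $r=\sum_\ell r_\ell$. Since $r!\ge(r/e)^r$, their total weight is
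$$\frac{r!}{r^r}\prod_\ell\frac{(\theta r_\ell)^{r_\ell}}{r_\ell!}\ \ge\ \prod_\ell\frac{(\theta r_\ell/e)^{r_\ell}}{r_\ell!}.$$
Hence $S_B$ is at least the coefficient $b_B$ of $z^B$ in $\prod_\ell\beta(\theta z^\ell)$.

Now $\sum_Bb_Be^{-sB}=Z_\theta(s)$. The term $B=0$ equals one. By (3), the terms with $B>4/s^2$ sum to at most $e^{-2/s}Z_\theta(s/2)\le1$. Some remaining term is therefore at least $(Z_\theta(s)-2)s^2/4$, and (3) gives the claim. ∎

*Proof of the lower bounds in Theorem 2.* Take $\theta=1$ for $R_n$ and $\theta=1-1/k$ for $R_n^\circ$. Fix $0<\delta<1$, put $s=(1-\delta)\kappa_\theta/\ln W$, and take $B$ from Lemma 3. Then $B=O(\ln^2W)=o(n)$, and for large $n$
$$\ln S_B\ge sB+\ln(2BW).\tag{4}$$

Consider the first $J=\lfloor n/B\rfloor$ blocks of $B$ rounds. Let $W_j$ be the number of productive states in the first round of block $j$. Since $\sum_jW_j\le nW\le2JBW$, concavity gives
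$$\sum_j\ln W_j\le J\ln(2BW).\tag{5}$$

Let $F_j(c)$ be the sum, over these $W_j$ states, of the probability that block $j$ has pattern $c$ when started in that state. Then $\sum_cF_j(c)=W_j$. Let $E_c\subseteq\Xi^n$ be the event that all $J$ blocks have pattern $c$. By the Markov property, the prior $\pi$ of the HMM satisfies $\pi(E_c)\le\prod_jF_j(c)$.

Draw $c$ with probability $v(c)/S_B$. The log sum inequality gives $\mathbb E\ln(v(c)/F_j(c))\ge\ln(S_B/W_j)$ for every $j$. Summing over $j$ and using (4) and (5), we find a single pattern $c$ with
$$\ln\frac{v(c)^J}{\pi(E_c)}\ \ge\ JsB=(1-o(1))\,sn .$$

The run-length prior with $\mu=\hat\mu_c$ gives $E_c$ probability at least $v(c)^J$. Indeed, it suffices that the segment lengths repeat $c$ exactly $J$ times and that every switch changes the expert. Each switch does so with probability $\theta$. Some $\xi^n\in E_c$ therefore has prior ratio at least $e^{(1-o(1))sn}$. Apply (1) and let $\delta\to0$. ∎

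### 3.2 A Covering Lemma

The matching HMM will be a Bayesian mixture of run-length models. We select its components by random coding. The constant $\kappa$ comes from the distribution they are drawn from, which is based on the following fact.

**Fact** [18, Proposition 1.2.12]. A totally right-skewed $1$-stable variable $S$ with scale $\pi/2$ and shift zero has $\mathbb Ee^{-aS}=a^a$ for all $a\ge0$.

Thus $X=e^{-S}$ is a positive random variable with $\mathbb EX^a=a^a$. This lets us treat maximised likelihoods as mixtures, a point of view due to Barron, Roos and Watanabe [1].

**Lemma 4.** *Let $s\to0$ and $L=\lceil s^{-2}\rceil$. There is a set $G$ of at most $e^{(\kappa+o(1))/s}$ distributions on $[L]$, with all probabilities at least $s^2/L$, such that uniformly over distributions $\mu$ on $[L]$,*
$$\min_{\nu\in G}D(\mu\|\nu)\le(1+o(1))\,s\,m(\mu).$$

*Proof.* For $\ell\in[L]$, put $\rho_\ell=e^{-s\ell}$ and let $\Lambda_\ell$ be the law of $\rho_\ell X/e$. Then
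$$M_\ell(a):=\int y^a\,\Lambda_\ell(dy)=(a\rho_\ell/e)^a,\qquad\int e^y\,\Lambda_\ell(dy)=\beta(\rho_\ell).$$
Let $\Pi$ be the law of independent variables $Y_1,\dots,Y_L$ with distributions $e^y\Lambda_\ell(dy)/\beta(\rho_\ell)$. Put $\nu_Y(\ell)=Y_\ell/\sum_iY_i$. We first show that for every $\mu$, the event
$$E=\big\{D(\mu\|\nu_Y)\le(1+s^{1/4})\,s\,m(\mu)\big\}$$
satisfies
$$\Pi(E)\ge e^{-(\kappa+o(1))/s}.\tag{6}$$
All estimates below are uniform in $\mu$.

*A change of measure.* Put $g(a)=(a+1)^{a+1}/(ea^a)$ for $a\ge0$. Then
$$g(a)=a+\tfrac12+O\big(1/(1+a)\big).\tag{7}$$
Also $g(a)>a$, because $(1+1/a)^{a+1}>e$ and $g(0)=1/e$. By continuity and (7), $g(a)-a$ lies between two positive constants. Choose $A>0$ such that the numbers $a_\ell=A\mu(\ell)$ satisfy
$$\sum_\ell\rho_\ell\,g(a_\ell)=A.\tag{8}$$
Such an $A$ exists because the left side is continuous, positive at $A=0$, and at most $e^{-s}A+O(L)$.

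Under a second measure $\Gamma$, let the $Y_\ell$ be independent with distributions $y^{a_\ell}\Lambda_\ell(dy)/M_\ell(a_\ell)$. Dropping the index $\ell$, ratios of $M$ give
$$\mathbb E_\Gamma Y=\rho g(a),\qquad\mathbb E_\Gamma Y^2=\rho^2g(a)g(a+1).$$
For $a>0$, derivatives of $\ln M$ give
$$\mathbb E_\Gamma\ln Y=\ln(a\rho),\qquad\operatorname{Var}_\Gamma\ln Y=1/a,\qquad\operatorname{Cov}_\Gamma(Y,\ln Y)=\rho g(a)\ln(1+1/a).$$

*The event $E$ is likely under $\Gamma$.* Define
$$\Delta=\sum_\ell\Big(a_\ell\ln\frac{a_\ell}{Y_\ell}-a_\ell+Y_\ell\Big),$$
where the logarithmic term is absent if $a_\ell=0$. With $A'=\sum_\ell Y_\ell$ we have
$$\Delta=A\,D(\mu\|\nu_Y)+\big(A\ln(A/A')-A+A'\big)\ \ge\ A\,D(\mu\|\nu_Y).\tag{9}$$
By (8), the mean of $\Delta$ under $\Gamma$ is $U:=\sum_\ell a_\ell s\ell=A\,s\,m(\mu)$. Again by (8),
$$U\ \ge\ \sum_\ell a_\ell(1-\rho_\ell)=\sum_\ell\rho_\ell\big(g(a_\ell)-a_\ell\big)=\Omega(1/s).$$
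By (7), a single term of $\Delta$ has variance
$$\rho^2g(a)\big(g(a+1)-g(a)\big)-2\rho\,g(a)\,a\ln(1+1/a)+a\ =\ a(1-\rho)^2+O(\rho).$$
This includes $a=0$, where the middle term is read as zero. Hence $\operatorname{Var}_\Gamma\Delta\le U+O(1/s)=O(U)$. Chebyshev's inequality and (9) now give $\Gamma(E)\ge1-O(\sqrt s)$.

*Back to $\Pi$.* Comparing densities,
$$\ln\frac{d\Gamma}{d\Pi}=U-\Delta+\sum_{\ell\le L}\ln\beta(\rho_\ell).$$
So $D(\Gamma\|\Pi)\le\kappa/s$ by (3). The data processing inequality gives $D(\Gamma\|\Pi)\ge\Gamma(E)\ln(1/\Pi(E))-\ln2$. This proves (6).

*Choosing $G$.* Let $\mathcal N$ be a set of $e^{O(L\ln(1/s))}$ distributions that comes within $\ell_1$-distance $s^3$ of every distribution on $[L]$. Let $p$ be the right side of (6), and draw $\lceil(1+\ln|\mathcal N|)/p\rceil$ independent copies of $\nu_Y$ under $\Pi$. By the union bound, with positive probability every $\mu\in\mathcal N$ has a copy in its event $E$. Fix such a draw, and form $G$ by replacing each $\nu$ with $(1-s^2)\nu+s^2/L$.

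This replacement increases divergences by $O(s^2)$. Moving $\mu$ by $s^3$ changes $s\,m(\mu)$ by $O(s^2)$. It changes both the entropy of $\mu$ [5] and its cross entropy with any $\nu\in G$ by $O(s^3\ln(1/s))$. All these errors are $o(s)$, and $m(\mu)\ge1$. ∎

### 3.3 The HMM and Its Loss Bound

*Proof of the upper bound in Theorem 2.* Give each $\nu\in G$ a geometric tail:
$$\nu'(\ell)=\nu(\ell)\quad(\ell<L),\qquad\nu'(\ell)=\nu(L)(1-e^{-s})e^{-s(\ell-L)}\quad(\ell\ge L).$$
Let $\pi$ be the uniform mixture of the priors $\pi_{\nu'}$. The state of its HMM records $\nu$, the current expert, and the age of the current segment capped at $L$. Its size is $O(nL|G|)$.

Let $\mu$ have finite support, and let $\bar\mu$ be the law of $\min(\ell,L)$ under $\mu$. Take $\nu$ from Lemma 4 for $\bar\mu$. Since $\mu(\ge L)\le s^2m(\mu)$,
$$D(\mu\|\nu')\le D(\bar\mu\|\nu)+s\big(m(\mu)-m(\bar\mu)\big)+\mu(\ge L)\ln\frac2s\le(1+o(1))\,s\,m(\mu).\tag{10}$$

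Now let $\xi^n$ have pattern $(\ell_1,\dots,\ell_r)$. The product $\mu(\ell_1)\cdots\mu(\ell_{r-1})$ is maximised by the empirical distribution of these $r-1$ lengths. Choose $\nu$ by applying (10) to that distribution, or arbitrarily if $r=1$. We also have $\nu'(\ge\ell_r)\ge(s^2/L)e^{-s\ell_r}$. By (2), every $\mu$ then satisfies
$$\ln\frac{\pi_\mu(\xi^n)}{\pi(\xi^n)}\le\ln|G|+(1+o(1))\,s(n-\ell_r)+s\ell_r+\ln\frac L{s^2}.$$
With (1), this gives
$$R_n(P_\pi)\le(1+o(1))\,(sn+\kappa/s).\tag{11}$$
Take $s=(1+\delta)\kappa/\ln W$. The size is then at most $nW$ for large $n$, and $1/s=o(sn)$. Let $\delta\to0$. ∎

For $s=\sqrt{\kappa/n}$, bound (11) recovers the unrestricted value $(2+o(1))\sqrt{\kappa n}$.

## 4 Beyond HMMs

Koolen and de Rooij remark that combining HMM-based strategies recursively may achieve things that no HMM of the same size can [13, Section 4.4.1]. They also note that a prior may depend on past data at no extra cost [13, Section 6.2]. For our problem, leaving the class of HMMs in this way saves a superpolynomial amount of time.

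**Theorem 5.** *For every $\delta>0$ there is a strategy with running time $O(n^{1+\delta})$ and regret*
$$R_n=O\!\left(\frac{n\,(\ln\ln n)^3}{(\ln n)^2}\right).$$

We again work in blocks. There are few short lengths, so we can discretise their probabilities. Few long segments fit in a block, so we can enumerate their lengths. Within a block, every run-length model is then close to a mixture of a fixed family of small HMMs. Learning the mixture weights is a convex problem.

### 4.1 Block HMMs

Assume $\delta\le1/2$ and that $n$ is large. Put
$$H=\Big\lfloor\frac{\delta\ln n}{14\ln\ln n}\Big\rfloor,\qquad B=H^2.$$
We may assume $n=JB$, by appending rounds in which all experts predict the outcome with certainty.

Let $F$ be the set of pairs $f=(\nu,u)$ of the following form. The distribution $\nu$ is on $[H]\cup\{*\}$, and its probabilities are multiples of $B^{-2}$. The list $u$ belongs to $\{H+1,\dots,B\}^H$. Then
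$$|F|\le(B^2+1)^HB^H\le H^{7H}\le n^{\delta/2}.$$

Each $f$ defines a prior $\sigma_f$ on $\Xi^B$. The first segment has a uniform expert and a uniform length in $[B]$. While the block is not full, we switch to a uniformly chosen different expert and draw the next length from $\nu$, reading the $i$-th occurrence of $*$ as $u_i$. The last segment is cut off at the end of the block. At most $H$ entries of $u$ are needed, and $\sigma_f$ has an HMM of size polynomial in $B$.

**Lemma 6.** *For every $\mu$ there is a distribution $\lambda$ on $F$ such that every $\xi^n$, with blocks $\xi^{(1)},\dots,\xi^{(J)}$, satisfies*
$$\pi_\mu(\xi^n)\le\prod_{j=1}^J\Big(ekB\sum_f\lambda(f)\,\sigma_f(\xi^{(j)})\Big).$$

*Proof.* Obtain $\bar\mu$ from $\mu$ by merging all lengths above $H$ into $*$. Round the entries of $(1-1/B)\bar\mu$ up to multiples of $B^{-2}$. Their sum is at most one because $H+1\le B$. Assigning the remainder arbitrarily gives an admissible $\nu\ge(1-1/B)\bar\mu$.

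Let $\lambda$ use this $\nu$, and draw the entries of $u$ independently from the law of $\min(\ell,B)$ under $\mu$ given $\ell>H$. If $\bar\mu(*)=0$, any fixed $u$ with equal entries will do. Under the mixture, the lengths after the first are independent and identically distributed. For $\ell<B$, their point and tail probabilities are at least $1-1/B$ times those of $\mu$.

For a block with pattern $(\ell_0,\dots,\ell_r)$, put
$$\varphi=(k-1)^{-r}\mu(\ell_1)\cdots\mu(\ell_{r-1})\,\mu(\ge\ell_r),$$
with $\varphi=1$ if $r=0$. As $r\le B-1$, the mixture gives this block probability at least
$$(1-1/B)^{B-1}\frac{\varphi}{kB}\ \ge\ \frac{\varphi}{ekB}.$$

It remains to see that $\pi_\mu(\xi^n)\le\prod_j\varphi_j$. In (2), assign each run to the block in which it starts, and drop the factors of runs that start in the first round of a block. For the last remaining run of each block, bound its length factor by the tail probability of the part inside that block. ∎

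### 4.2 A Loss Bound

We learn $\lambda$ by the exponentiated gradient method with uniform smoothing, which Helmbold, Schapire, Singer and Warmuth introduced for portfolio selection [10]. We use the following standard bound [3, Theorem 2.2]. For any vectors $r_1,\dots,r_J\in[0,M]^F$, the distributions
$$w_j(f)\ \propto\ \exp\Big(\frac1M\sqrt{\frac{8\ln|F|}J}\ \sum_{i<j}r_i(f)\Big)$$
satisfy $\sum_j\langle\lambda-w_j,r_j\rangle\le M\sqrt{(J/2)\ln|F|}$ for every distribution $\lambda$ on $F$.

*Proof of Theorem 5.* In block $j$, predict with the ES-prior $\sum_f\tilde w_j(f)\sigma_f$, where
$$\tilde w_j(f)=\frac{w_j(f)}2+\frac1{2|F|}.$$
Let $p_j(f)$ be the probability that the strategy with prior $\sigma_f$ gives to the outcomes of this block. Our strategy gives them probability $q_j=\langle\tilde w_j,p_j\rangle$.

The experts' likelihoods factorise over the blocks, so Lemma 6 implies
$$P_\mu(x^n)\le\prod_jekB\,\langle\lambda,p_j\rangle .$$
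If some $q_j$ is zero, then $P_\mu(x^n)=0$ for all $\mu$ and there is nothing to prove. Otherwise update the weights with $r_j=p_j/q_j$. Its entries are at most $M=2|F|$, and $\langle w_j,r_j\rangle\le2$. Using $\ln y\le y-1$,
$$\ln\frac{P_\mu(x^n)}{Q(x^n)}\le J\ln(ekB)+\sum_j\big(\langle\lambda,r_j\rangle-1\big)\le J\ln(e^2kB)+|F|\sqrt{2J\ln|F|}.$$
The first term is $O(n\ln H/H^2)$, which is the claimed bound. The second is $O(n^{3/4}\sqrt{\ln n})$.

Running the forward algorithm on all the $\sigma_f$ takes $n|F|B^{O(1)}=O(n^{1+\delta})$ arithmetic operations. ∎

For rational expert predictions the bit complexity is also polynomial. We compute $p_j$ exactly and round $w_j$ to $\ell_1$-accuracy $1/M$, which adds at most $J$ to the bound.

Theorems 2 and 5 together give the following separation.

**Corollary 7.** *Any HMM that achieves the bound of Theorem 5, even for the reflexive regret, has size $\exp\big(\Omega((\ln n)^2/(\ln\ln n)^3)\big)$.*

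## 5 A Lower Bound for All Efficient Strategies

Fix a rational noise rate $0<\eta<1/2$. In the decision version of LPN we receive independent samples $(a_j,y_j)$, with $a_j$ uniform in $\mathbb F_2^N$. There are two cases.

- In the *null* case, the $y_j$ are independent uniform bits.
- In the *planted* case, $y_j$ is $\langle a_j,z\rangle$ flipped with probability $\eta$, for a fixed unknown $z\in\mathbb F_2^N$.

An algorithm *solves LPN* if, for all large $N$, it identifies the case with error probability at most $1/3$. The best known running time is $2^{O(N/\ln N)}$, due to Blum, Kalai and Wasserman [2].

**Theorem 8.** *Consider two experts and binary outcomes. There is a constant $c=c(\eta)>0$ such that the following holds for large $N$ and $n\ge N^3$. A strategy with running time $T$ and*
$$R_n^\circ\le\frac{c\,n}{N^2(\ln N)^3}$$
*yields a randomised algorithm that solves LPN in dimension $N$ in time $T+n^{O(1)}$.*

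**Corollary 9.** *Let $0<\delta<1$, and consider polynomial-time strategies for two experts.*

1. *If one has $R^\circ_n=O(n^{1-\delta})$, then LPN is solvable in polynomial time.*
2. *If one has $R^\circ_n=O(n/(\ln n)^{2+\delta})$, then LPN is solvable in time $2^{O(N^a)}$ for some $a<1$.*

*Proof.* For the first part, take $n=N^{\lceil3/\delta\rceil}$. For the second, take $n=2^{\lceil N^a\rceil}$ with a rational $a$ satisfying $2/(2+\delta)<a<1$. ∎

Noisy parities were embedded in probabilistic automata by Kearns et al. [12], and in HMMs by Mossel and Roch [16]. Sharan et al. [17] and Han, Jiang and Wu [9] prove computational lower bounds for predicting general HMMs. These embeddings keep a running sum in the hidden state.

A run-length model has no state in which to keep such a sum: after each switch, the next expert and the next length are independent of the past. We therefore store the sum in the *parity of the switch time*. The experts will reveal roughly how long each long segment lasts, while hiding this parity.

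### 5.1 The Construction

**Parameters.** Let $C=(1-\eta)\ln(2-2\eta)+\eta\ln(2\eta)$, which is positive. Fix a rational $0<\gamma\le C/16$, and put
$$K=N+1,\qquad d=\lceil K\ln K\rceil,\qquad h=\lceil3\log_2d\rceil,\qquad\varepsilon=\frac\gamma{dh}.$$
Let $e_1,\dots,e_N$ be the standard basis of $\mathbb F_2^N$. Put $e_K=0$ and $z_K=0$.

**The comparator.** The secret $z$ defines the run-length distribution
$$\mu_z(2)=1-\varepsilon,\qquad\mu_z\big((4i-2)h+z_i\big)=\varepsilon/K\quad(i\in[K]).$$
We call segments of length two *short*. The other segments are *long*, with index $i$.

**Rounds and cells.** The experts are named $0$ and $1$. There are three kinds of round.

- In a *blank* round, both experts predict $0$ with certainty, and the outcome is $0$.
- In a *probe*, expert $\xi$ predicts $\xi$ with certainty.
- In a *noisy probe*, expert $\xi$ gives probability $1-\eta$ to $\xi$.

Cell $t$ consists of rounds $2t-1$ and $2t$. A *blank cell* has two blank rounds. A *probe cell* has a blank round followed by a probe. A *test cell* has a probe followed by a noisy probe.

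**Reads.** A *read* is described by a triple $(v,i,w)$ and has two parts.

1. First come probe cells whose probes show the string $vb^h$. Here $v$ is a nonempty binary string without $h$ consecutive equal bits, $b$ is the complement of its last bit, and $b^h$ denotes $h$ copies of $b$.
2. Then come $i\in[K]$ *slots*, each made of $h$ blank cells followed by $h$ probe cells. The probes show $b^h$ in the first $i-1$ slots, and a string $w\ne b^h$ in the last.

**Episodes.** A *test* with label $y$ is a blank cell followed by a test cell with outcomes $u$ and $u\oplus y$, for some bit $u$. An *episode* consists of $d$ reads followed by a test. The data consist of $J$ episodes followed by blank rounds, where
$$J=\Big\lfloor\frac n{10L}\Big\rfloor,\qquad L=2d\Big(\frac2\varepsilon+h+2hK\Big)+4=O(N^2\ln^3N).$$
Since $n\ge N^3$, we have $J\to\infty$.

The first part of a read ends at the first run of $h$ equal bits. The second ends with the first slot that does not show $b^h$. So the kind of each round is a function of the previous outcomes; we extend this function arbitrarily to other histories. The two experts are therefore fixed forecasting systems, which depend neither on $z$ nor on the samples.

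**Generating the data.** Let
$$\omega(v)=\varepsilon(1-\varepsilon)^{|v|-1}2^{-|v|},$$
which is a distribution on nonempty binary strings. Put $a_0=0$. We generate episode $j$ from the samples as follows.

- Its indices $i_1,\dots,i_d$ are uniform among the sequences in $[K]^d$ with $e_{i_1}\oplus\dots\oplus e_{i_d}=a_j\oplus a_{j-1}$.
- Each $v$ is drawn from $\omega$, conditioned on having no $h$ consecutive equal bits.
- Each $w$ is uniform on $\{0,1\}^h\setminus\{b^h\}$.
- The test has label $y_j$ and a uniform bit $u$.

We compare all probabilities with the reference weight
$$V(x^n)=4^{-J}\prod_{\text{reads }(v,i,w)}\omega(v)\,K^{-1}2^{-h}.$$

### 5.2 Two Likelihood Bounds

The first bound shows that in the null case no strategy can do much better than $V$.

**Lemma 10.** *For large $N$, the required index sequences exist, and the episodes fit in $n$ rounds with probability at least $9/10$. In the null case, each resulting $x^n$ is generated with probability at most $e^{\gamma J}V(x^n)$.*

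*Proof.* For independent uniform indices, Fourier inversion gives
$$\Pr(e_{i_1}\oplus\dots\oplus e_{i_d}=a)=2^{-N}\sum_{S\subseteq[N]}(-1)^{\sum_{i\in S}a_i}\Big(1-\frac{2|S|}K\Big)^d.$$
For nonempty $S$, put $t=\min(|S|,K-|S|)\ge1$. Its term has absolute value at most $e^{-2td/K}\le K^{-2t}$, and at most $2K^t$ sets share a value of $t$. The probability is therefore at least $2^{-N}(1-2/N)$, which is positive.

The vectors $a_j\oplus a_{j-1}$ are independent and uniform. So the index sequences of the episodes are independent, and each takes any given value with probability at most $K^{-d}/(1-2/N)$.

Under $\omega$, the expected length of $v$ is $1/\varepsilon$. The probability of $h$ consecutive equal bits is thus at most $2^{1-h}/\varepsilon=o(1/d)$. After conditioning, the expected length of $v$ is at most $2/\varepsilon$, so an episode has expected length at most $L$. Markov's inequality gives the claim about fitting.

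Finally, $x^n$ determines all reads and tests. In the null case, the two outcomes of a test are uniform and independent of everything else. The probability of an episode therefore exceeds its factor in $V$ by a ratio of at most
$$(1-2/N)^{-1}\,(1-o(1/d))^{-d}\,(1-2^{-h})^{-d}=1+o(1).$$
This is at most $e^\gamma$ for large $N$. ∎

The second bound shows that the comparator gains on $V$ when the labels agree with the secret. Put
$$\tau(0,0)=2-2\eta,\qquad\tau(0,1)=2\eta,\qquad\tau(1,0)=\tau(1,1)=1.$$

**Lemma 11.** *For large $N$, every $z$ and every generated $x^n$ satisfy*
$$P^\circ_{\mu_z}(x^n)\ \ge\ e^{-4\gamma J}\,V(x^n)\prod_{j=1}^J\tau\big(\langle a_j,z\rangle,y_j\big).$$

*Proof.* We sum over a subset of the possible sequences of segments. Say that such a sequence is in *phase* $p\in\{0,1\}$ after cell $t$ if a segment ends at round $2t+p$. We start in phase $0$. Say that a segment *covers* a cell if it contains the cell's even round.

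From phase $p$, a short segment covers the next cell and preserves the phase. A long segment with index $i$ covers the next $(2i-1)h$ or $(2i-1)h+1$ cells and leads to phase $p\oplus z_i$.

*Reads.* Suppose a read $(v,i,w)$ starts in phase $p$. All its odd rounds are blank, so only the experts of the covering segments matter. For each $r\in\{0,\dots,h-1\}$, consider the following continuation:

- $|v|+r$ short segments, whose experts agree with the probes;
- one long segment with index $i$ and expert $b$;
- short segments until the last cell of the read is covered, whose experts agree with the probes.

Number the cells so that the first part of the read ends with cell $0$. The last cell covered by the long segment is $2h(i-1)+r$ or $2h(i-1)+r+1$, which lies between $2h(i-1)$ and $2h(i-1)+h$. So the long segment covers the rest of the first part and all slots before slot $i$. It covers no probe cell of slot $i$. It therefore agrees with every probe it meets.

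There are at most $|v|+2h$ short segments, and exactly $|v|+r+h$ of them have their expert prescribed. The continuations for different $r$ are disjoint, and all end in phase $p\oplus z_i$. Their total probability is at least
$$\sum_{r=0}^{h-1}(1-\varepsilon)^{|v|+2h}\,2^{-|v|-r-h}\,\frac\varepsilon{2K}\ \ge\ (1-\varepsilon)^{3h}(1-2^{-h})\,\omega(v)K^{-1}2^{-h}.\tag{12}$$

*Tests.* Cover the two cells of a test by two short segments, which preserves the phase $p$. If $p=0$, both probes fall in the second segment and see the same expert. If $p=1$, they fall in different segments and see independent uniform experts. In either case, the joint probability of these two lengths and the outcomes is
$$(1-\varepsilon)^2\,\tau(p,y)/4.\tag{13}$$

*Multiplying.* In phase $1$, the last segment of a read or test extends one round beyond it. That round is always blank, or lies beyond the horizon. Since segments are independent, we may therefore multiply (12) and (13) over all reads and tests.

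The phase at test $j$ is the sum modulo two of the bits $z_i$ over all preceding reads. By the choice of the indices, it equals $\langle a_j,z\rangle$. Apart from $\tau$, each episode contributes its factor in $V$ times
$$(1-\varepsilon)^{3hd+2}(1-2^{-h})^d=e^{-3\gamma-o(1)}.$$
This is at least $e^{-4\gamma}$ for large $N$. ∎

### 5.3 The Reduction

*Proof of Theorem 8.* Choose $c$ so small that the assumed regret bound is at most $\gamma J$. Generate the data from $J$ samples. If the episodes do not fit in $n$ rounds, answer "null". Otherwise run the strategy, and answer "planted" if and only if
$$Q(x^n)\ge e^{2\gamma J}V(x^n).$$

*Null case.* The experts are fixed, so $Q$ is a probability distribution on $\{0,1\}^n$. By Lemma 10, each accepted $x^n$ is generated with probability at most $e^{-\gamma J}Q(x^n)$. The error probability is thus at most $e^{-\gamma J}=o(1)$.

*Planted case.* The variables $\ln\tau(\langle a_j,z\rangle,y_j)$ are independent and bounded. Their conditional mean is $C$ if $\langle a_j,z\rangle=0$ and zero otherwise, so their mean is at least $C/2\ge8\gamma$. With probability $1-o(1)$, their sum is at least $7\gamma J$. If also the episodes fit, then Lemma 11 and the regret bound give
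$$Q(x^n)\ge e^{-\gamma J}P^\circ_{\mu_z}(x^n)\ge e^{2\gamma J}V(x^n).$$
The error probability is at most $1/10+o(1)$.

*Running time.* The strings $v$ and $w$ are drawn by rejection. The indices are drawn one at a time, with probabilities proportional to the numbers of valid completions. Such a number depends only on how many indices remain and on the Hamming weight of their required sum, so dynamic programming computes it in polynomial time. Generation thus takes expected polynomial time, and a polynomial cutoff adds $o(1)$ to the error. The weight $V$ is an explicit rational number, and the threshold $e^{2\gamma J}$ may be rounded down to an integer. ∎

The same proof covers randomised strategies whose regret bound holds with probability at least $9/10$ on each input.

## 6 Conclusion

A small HMM learns the switching rate of fixed share with logarithmic regret. We showed that nothing comparable is possible for the distribution in the run-length model. An HMM of size $nW$ pays $\kappa/\ln W$ per outcome, and a Bayesian mixture of well-chosen run-length models attains this. Learning the mixture weights from block to block gains almost a further factor $\ln n$ over HMMs of polynomial size. Gaining another positive power of $\ln n$ in polynomial time would give an algorithm for LPN far faster than any known.

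Three questions remain open. Our bounds for polynomial time leave the power of $\ln\ln n$ undetermined. For reflexive switching, Theorem 2 places the leading constant only between $\kappa_{1-1/k}$ and $\kappa$. Finally, the data in Section 5 are not drawn exactly from a run-length model, and we do not know whether the problem stays hard for data that are.
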